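# Exact and asymptotically optimal bandwidths for density functionals: a short proof of their equivalence under a condition on the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chacón and Tenreiro compared three bandwidths for kernel estimation of $\psi_r=\int f^{(r)}f$: the minimizer of the exact mean squared error, the one that cancels the exact bias, and the asymptotically optimal one. We give a short, self-contained proof that they are asymptotically equivalent for a smooth density and a finite-order kernel with the usual signs. Under the original additional moment and smoothness assumptions we also recover the relative rates. The proof compares values of the mean squared error and never differentiates it. Like the original proof, it takes the Fourier transform of the kernel to be at most one. Without that inequality the results hold for bandwidths in a small fixed interval, and an example shows that they can fail for unrestricted bandwidths.

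**Keywords:** Density functional, exact bandwidth, kernel estimator, quadratic approximation.

**AMS Subject Classification:** 62G05, 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real random variables with density $f$, and let $r\ge0$ be even. The functional $\psi_r=\int f^{(r)}f$ is commonly estimated by

$$\hat\psi_r(g)=\frac1{n^2}\sum_{i,j=1}^nL_g^{(r)}(X_i-X_j),\qquad L_g^{(r)}(x)=g^{-r-1}L^{(r)}(x/g),\tag{1}$$

where $L$ is a kernel and $g>0$ a bandwidth. Write $B(g)$ and $V(g)$ for its bias and variance, and $\mathrm{MSE}(g)=B(g)^2+V(g)$.

Hall and Marron (1987) studied the choice of $g$ with the diagonal terms of (1) removed. Jones and Sheather (1991) used those terms to cancel the leading smoothing bias, which gives the asymptotically optimal bandwidth $g_0$. For exact bandwidths in related problems, see Chacón *et al.* (2007) on densities and Chacón, Monfort and Tenreiro (2013) on distribution functions.

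Chacón and Tenreiro (2009, 2012) considered a minimizer $g_{\rm MSE}$ of the exact MSE and a zero $g_{\rm BA}$ of the exact bias. Their main result, Theorem 5 of the 2009 preprint, gives conditions under which $g_{\rm MSE}$, $g_{\rm BA}$ and $g_0$ are asymptotically equivalent, with the rates at which their ratios tend to one. We call that preprint CT. All our comments refer to it, as we have not seen the text of the journal version. We know of no proof by other authors.

The proof in CT first establishes the existence and limit behavior of the exact bandwidths (Lemma 1 and Theorems 1–4 there). It then differentiates the integrals that make up the MSE (Lemma 2). Finally it obtains the order, the equivalence and the rates in three passes, the last two through the equation $\mathrm{MSE}'(g)=0$.

We use two comparisons instead. Comparison with $\mathrm{MSE}(g_0)$ gives existence for large $n$, the order and the equivalence in one argument, which also covers $g_{\rm BA}$. Comparison with the MSE at the vertex of a parabola gives the rate. Nothing has to be known about derivatives of the MSE, and one moment assumption of CT turns out to be unnecessary for the equivalence.

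The exact error formulas, the Fourier expression for the bias and the use of $g_0$ as a competitor come from CT. Locating a minimizer through a quadratic approximation is standard in M-estimation; see Pollard (1985), Hjort and Pollard (1993) and van der Vaart (1998, Theorem 5.23). What we add is the observation that the hypotheses of CT make the remainder small enough for this device to work.

One hypothesis needs attention. The proof of Theorem 4 of CT, on which their Theorem 5 rests, uses that the Fourier transform of $L$ is at most one. This is not among the listed assumptions, and without some such condition Theorem 5 is false. We prove it under that inequality, and more generally whenever the exact bandwidths tend to zero, which its conclusion requires.

Section 2 gives the assumptions and exact formulas, and Section 3 states the main theorem. Section 4 contains two examples that explain its form. The proofs are in Section 5.

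## 2. Exact bandwidths

Write $m_j=\int u^jL(u)\,du$ and $\varphi_F(\omega)=\int e^{i\omega x}F(x)\,dx$, and let $\nu\ge2$ be even. We assume the following.

- **(L)** $L$ is symmetric, $\int(1+u^\nu)|L(u)|\,du<\infty$, $m_0=1$, $m_j=0$ for $0<j<\nu$, and $(-1)^{\nu/2}m_\nu<0$. Its derivatives of orders $0,\dots,r$ are bounded, $L^{(r)}$ is square integrable, and $a=L^{(r)}(0)$ satisfies $(-1)^{r/2}a>0$.
- **(D)** $f$ has bounded continuous derivatives of orders $0,\dots,r+\nu$.

These follow from (L1), (L2), (D1) and (D2) of CT. For the rates we add the cumulative hypotheses of parts b) and c) of their Theorem 5.

- **(S)** $\int|u|L^{(r)}(u)^2du<\infty$, $\int u^{\nu+2}|L(u)|\,du<\infty$, and (D) holds with $\nu+2$ in place of $\nu$.

Both $L$ and $f$ are integrable with bounded derivatives, so their convolution can be differentiated through either factor. Hence

$$\mu_g(x):=\mathbb E L_g^{(r)}(x-X_1)=\int L(u)f^{(r)}(x-gu)\,du.\tag{2}$$

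Put

$$R(g)=\mathbb E\mu_g(X_1),\qquad \zeta_1(g)=\operatorname{Var}\mu_g(X_1),\qquad \zeta_2(g)=\operatorname{Var}L_g^{(r)}(X_1-X_2),$$

and $\zeta_1(0)=\operatorname{Var}f^{(r)}(X_1)$. The diagonal terms of (1) are constant, and the others form $1-n^{-1}$ times a U-statistic of degree two. Therefore (Hoeffding, 1948)

$$B(g)=n^{-1}(ag^{-r-1}-\psi_r)+(1-n^{-1})\{R(g)-\psi_r\},\tag{3}$$

$$V(g)=4(n-1)(n-2)n^{-3}\zeta_1(g)+2(n-1)n^{-3}\zeta_2(g).\tag{4}$$

A fixed $g$ with $R(g)=\psi_r$ is asymptotically unbiased and competes with the small bandwidths. We therefore take bandwidths in a fixed set $G$, equal to $(0,\infty)$ or to an interval $(0,\tau]$, such that

- **(G)** $R(g)\ne\psi_r$ for every $g\in G$.

**Theorem 1.** *Assume (L) and (D).*

a) *$(-1)^{j/2}\psi_j>0$ for every even $j\le r+\nu$.*

b) *If $\varphi_L\le1$, then (G) holds with $G=(0,\infty)$.*

c) *In any case, (G) holds with $G=(0,\tau]$ for some $\tau>0$.*

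The inequality $\varphi_L\le1$ holds for all nonnegative kernels. It also holds for the Gaussian-based kernels of Wand and Schucany (1990), for which $\varphi_L(\omega)=e^{-\omega^2/2}\sum_{j<\nu/2}(\omega^2/2)^j/j!$.

## 3. Equivalence with the asymptotically optimal bandwidth

Let $p=r+\nu+1$ and $b=m_\nu\psi_{r+\nu}/\nu!$. By (L) and Theorem 1 a), $ab<0$. The asymptotically optimal bandwidth is

$$g_0=c_0n^{-1/p},\qquad c_0=(-a/b)^{1/p}.$$

The constants in the rates involve

$$q=\psi_0\int (L^{(r)})^2,\qquad b'=\frac{m_{\nu+2}\psi_{r+\nu+2}}{(\nu+2)!},\qquad \gamma=\frac{\operatorname{Cov}\{f^{(r)}(X_1),f^{(r+\nu)}(X_1)\}}{\psi_{r+\nu}},$$

and the Kronecker symbol $\delta_{r0}$.

**Theorem 2.** *Assume (L), (D) and (G); for instance, assume (L), (D) and $\varphi_L\le1$, and take $G=(0,\infty)$. For all large $n$, the MSE has a minimizer $g_{\rm MSE}$ over $G$, and $B$ has a zero $g_{\rm BA}$ in $G$. Every choice of these has the following properties.*

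a) *$g_{\rm MSE}/g_0\to1$ and $g_{\rm BA}/g_0\to1$. In particular, both bandwidths have exact order $n^{-1/p}$, and $g_{\rm BA}/g_{\rm MSE}\to1$.*

b) *If (S) also holds, then*

$$\begin{aligned}
g_0/g_{\rm MSE}-1&=\{C+o(1)\}\,n^{-1/p},\\
g_{\rm BA}/g_{\rm MSE}-1&=\{D+o(1)\}\,n^{-1/p},\\
g_0/g_{\rm BA}-1&=\{E+o(1)\}\,n^{-\min\{r+1,2\}/p},
\end{aligned}$$

*where $C=D+E\delta_{r0}$,*

$$D=-\frac{c_0\{(2r+1)q+4\nu a\gamma\,\delta_{r0}\}}{(pa)^2},\qquad
E=\begin{cases}c_0\psi_0/(pa),&r=0,\\ c_0^2\,b'/(pb),&r\ge2.\end{cases}$$

Part a) contains parts a) and b) of Theorem 5 of CT, without the assumption $\int|u|L^{(r)}(u)^2du<\infty$. Part b) is their part c). CT write the errors in the form $C\{1+o(1)\}$. This is equivalent to ours when the constant is nonzero. When it is zero, the form above is the correct reading (Example 2).

**Remark 1.** Assume only (L) and (D), and take global minimizers and zeros on $(0,\infty)$. If they tend to zero, they eventually lie in the interval of Theorem 1 c), and Theorem 2 applies to them. If they do not, they cannot have order $n^{-1/p}$. Thus Theorem 2 covers every case in which the conclusion of CT holds.

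**Remark 2.** Our constants agree with those of CT, except that for $r=0$ our $C$ and $D$ each exceed theirs by $E$. The difference comes from the term $-\psi_r/n$ in (3). It contributes $-\psi_rg^{r+1}$ to their equation (18), and is absorbed into a remainder $O(g^2)$ in their proof of part c). This is valid only for $r\ge2$. The rates are unaffected.

## 4. Case study: the standard normal density

In both examples $f$ is the standard normal density $\phi$, $\nu=2$, and (L), (D) and (S) hold, as do all the listed hypotheses of CT. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density.

**Example 1.** *Condition (G) cannot be omitted.* Take $r=4$ and $L=\phi+\phi^{(4)}$, so that $m_2=1$ and $a=108/\sqrt{2\pi}$. Then

$$R(1)=\phi_{\sqrt3}^{(4)}(0)+\phi_{\sqrt3}^{(8)}(0)=\frac{132\cdot3^{-9/2}}{\sqrt{2\pi}}>\frac{3\cdot2^{-5/2}}{\sqrt{2\pi}}=\psi_4 .$$

Since $R(g)\to0$ as $g\to\infty$, some $g_*>1$ has $R(g_*)=\psi_4$. By (3) and (4), $\mathrm{MSE}(g_*)=O(n^{-1})$. If instead $g$ has exact order $n^{-1/7}$, Lemma 1 below shows that the last term of (4) has exact order $n^{-5/7}$. So global minimizers do not have order $n^{-1/7}$.

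Moreover, for large $n$ we have $B(1)>0$, while $B(g)\to-\psi_4<0$ as $g\to\infty$. So $B$ has a zero greater than $1$.

**Example 2.** *A constant can vanish.* Take $r=2$ and $\varphi_L(\omega)=\exp(-\omega^2/2-\omega^4/8)$. Then $m_2=1$ and $m_4=0$, so $E=0$. Formula (6) below with $k=6$ gives $R(g)=\psi_2+bg^2+O(g^6)$. Hence $B(g_0)=-\psi_2/n+O(n^{-6/5})$, and $g_0\ne g_{\rm BA}$ for large $n$. The relative error therefore cannot be written as $E\,n^{-2/5}\{1+o(1)\}$.

## 5. Proofs

Let $h(x)=\int f(x+y)f(y)\,dy$ be the density of $X_1-X_2$. It is even, and by (D) it has bounded continuous derivatives up to order $r+\nu$, with $h^{(j)}(0)=\psi_j$. By (2) and a change of variable,

$$R(g)=\int L(u)h^{(r)}(-gu)\,du,\qquad \zeta_2(g)=g^{-2r-1}\int L^{(r)}(u)^2h(gu)\,du-R(g)^2.\tag{5}$$

Dominated convergence in (2) and (5) shows that $R$, $\zeta_1$ and $\zeta_2$, and hence $B$ and the MSE, are continuous on $(0,\infty)$.

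**Lemma 1.** *Under (L) and (D), as $g\to0$,*

$$R(g)-\psi_r=bg^\nu+o(g^\nu),\qquad \zeta_1(g)-\zeta_1(0)=O(g^\nu),\qquad \zeta_2(g)=O(g^{-2r-1}).$$

*If (S) also holds, then*

$$\begin{aligned}
R(g)-\psi_r&=bg^\nu+b'g^{\nu+2}+o(g^{\nu+2}),\\
\zeta_1(g)-\zeta_1(0)&=2b\gamma g^\nu+O(g^{\nu+2}),\\
\zeta_2(g)&=qg^{-2r-1}-\psi_r^2+o(g^{-2r}).
\end{aligned}$$

*Proof.* Take $k=\nu$, or $k=\nu+2$ under (S). Taylor's formula in (2) gives

$$\mu_g(x)=\sum_{j=0}^k\frac{m_j}{j!}(-g)^jf^{(r+j)}(x)+g^k\rho_g(x).\tag{6}$$

Since $f^{(r+k)}$ is bounded and continuous and $u^kL(u)$ is integrable, $\rho_g$ is uniformly bounded and tends to zero pointwise. Only $j=0,\nu,\nu+2$ can contribute to the sum. Taking the mean and the variance at $x=X_1$ gives the claims for $R$ and $\zeta_1$; for the variance, note that $2\nu\ge\nu+2$.

The first claim for $\zeta_2$ follows from (5), as $h$ is bounded. For the second, $\{h(gu)-\psi_0\}/g$ is bounded by $|u|\,\|h'\|_\infty$ and tends to $uh'(0)=0$. Under (S), dominated convergence gives $\int L^{(r)}(u)^2h(gu)\,du=q+o(g)$. ∎

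*Proof of Theorem 1.* By Plancherel's theorem, $h(x)=(2\pi)^{-1}\int e^{i\omega x}|\varphi_f(\omega)|^2d\omega$, so $h/h(0)$ is a characteristic function. If a characteristic function has a finite derivative of even order $j$ at zero, then its distribution has a finite $j$th moment, and it can be differentiated $j$ times under the integral sign (Chung, 2001, Theorem 6.4.1). With (5), this gives, for even $j\le r+\nu$,

$$\psi_j=\frac{(-1)^{j/2}}{2\pi}\int\omega^j|\varphi_f(\omega)|^2d\omega,\qquad
\psi_r-R(g)=\frac{(-1)^{r/2}}{2\pi}\int\omega^r|\varphi_f(\omega)|^2\{1-\varphi_L(g\omega)\}\,d\omega .$$

The first formula proves a). If $\varphi_L\le1$, the second integrand is nonnegative. It is positive for small $\omega\neq0$, because $\varphi_f(0)=1$ and $1-\varphi_L(\omega)\sim|m_\nu|\omega^\nu/\nu!$. This proves b). Part c) follows from Lemma 1, since $b\ne0$. ∎

*Proof of Theorem 2.* Write $\varepsilon=g_0$ and $g=\varepsilon t$, so that $n^{-1}=-(b/a)\varepsilon^p=O(\varepsilon^3)$. Formulas (3) and (4) become

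$$B(g)=b\varepsilon^\nu\beta(t),\qquad \mathrm{MSE}(g)=b^2\varepsilon^{2\nu}\{\beta(t)^2+v(t)\}+4(n-1)(n-2)n^{-3}\zeta_1(0),$$

where

$$\begin{aligned}
\beta(t)&=(1-n^{-1})\frac{R(g)-\psi_r}{b\varepsilon^\nu}-t^{-r-1}+\frac{\psi_r}{a}\varepsilon^{r+1},\\
v(t)&=(1-n^{-1})\left\{-\frac{4(1-2n^{-1})}{a}\,\varepsilon^{r+1}\,\frac{\zeta_1(g)-\zeta_1(0)}{b\varepsilon^\nu}+\frac2{a^2}\,\varepsilon^{2r+2}\zeta_2(g)\right\}.
\end{aligned}$$

Thus minimizing the MSE amounts to minimizing $M=\beta^2+v$. Below, $t$ may depend on $n$, and all limits are as $n\to\infty$.

*a)* Along any sequence with $g\to0$, Lemma 1 and $\zeta_2\ge0$ give

$$\beta(t)=t^\nu-t^{-r-1}+o(1+t^\nu),\qquad v(t)\ge-O(\varepsilon t^\nu).\tag{7}$$

They also give $v(1)=O(\varepsilon)$. Hence $M(1)\to0$ and $\mathrm{MSE}(\varepsilon)\to0$.

Consider any sequence $g=\varepsilon t\in G$ such that, for each $n$,

$$B(g)=0\quad\text{or}\quad\mathrm{MSE}(g)\le\mathrm{MSE}(\varepsilon).\tag{8}$$

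We claim that $t\to1$. Certainly $B(g)\to0$. Fix $\eta>0$. Since $|R(g)|\le\|L^{(r)}\|_\infty g^{-r-1}$, formula (3) shows that $B\to R-\psi_r$ uniformly on $[\eta,\infty)$. The function $|R-\psi_r|$ is continuous, has no zero in $G$, and tends to $|\psi_r|>0$ at infinity. It is therefore bounded away from zero on $G\cap[\eta,\infty)$. So $g<\eta$ eventually; that is, $g\to0$, and (7) applies.

By (8), either $\beta(t)=0$ or $\beta(t)^2\le M(1)-v(t)\le o(1+t^\nu)$. In both cases $\beta(t)=o(1+t^\nu)$, so

$$\frac{t^\nu-t^{-r-1}}{1+t^\nu}\to0.$$

As a function of $t$, this ratio is continuous, vanishes only at $1$, and has limits $-\infty$ and $1$ at the ends of $(0,\infty)$. The claim follows.

Since the sequence was arbitrary, for large $n$ the set $\{g\in G:\mathrm{MSE}(g)\le\mathrm{MSE}(\varepsilon)\}$ lies in $[\varepsilon/2,2\varepsilon]\subset G$. By continuity, $g_{\rm MSE}$ exists. By (7), $\beta(1/2)<0<\beta(2)$ for large $n$, so $g_{\rm BA}$ exists. Both satisfy (8), which proves a).

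*b)* Let $t=1+\varepsilon s$ be any sequence tending to $1$; we do not assume that $s$ is bounded. Then $t^\nu-t^{-r-1}=\{p+o(1)\}\varepsilon s$, and the second half of Lemma 1 gives

$$\beta(t)/\varepsilon=\{p+o(1)\}s+(\psi_r/a)\varepsilon^r+\{b'/b+o(1)\}\varepsilon,\tag{9}$$

$$v(t)=\varepsilon w(t)-2a^{-2}\psi_r^2\varepsilon^{2r+2}+o(\varepsilon^2),\qquad w(t)=\frac{2q}{a^2}\,t^{-2r-1}-\frac{8\gamma\delta_{r0}}{a}\,t^\nu.\tag{10}$$

In (10) we used that $\varepsilon^{r+1}=o(\varepsilon^2)$ when $r\ge2$.

Let $s_{\rm BA}$ and $s_{\rm MSE}$ be the values of $s$ at the two exact bandwidths; by a), these formulas apply to both. Put $\theta=\delta_{r0}\psi_0/a$. Setting (9) equal to zero yields

$$s_{\rm BA}\to-\theta/p,\qquad\text{and}\qquad s_{\rm BA}/\varepsilon\to-b'/(pb)\ \text{ if } r\ge2.\tag{11}$$

Next, $\beta(t)/\varepsilon=ps+\theta+o(1+|s|)$ by (9), and $w(t)=w(1)+\varepsilon s\{w'(1)+o(1)\}$. Completing the square in $(ps+\theta)^2+w'(1)s$, we obtain

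$$M(t)=K_n+\varepsilon^2\{p^2(s-s_*)^2+o(1+s^2)\},\qquad s_*=-\frac\theta p-\frac{w'(1)}{2p^2},$$

where $K_n$ does not depend on $s$. Apply this to $s=s_{\rm MSE}$ and to the constant sequence $s=s_*$. The first gives a value of $M$ no larger than the second, so

$$p^2(s_{\rm MSE}-s_*)^2\le o(1+s_{\rm MSE}^2)=o\{1+(s_{\rm MSE}-s_*)^2\}.$$

Hence $s_{\rm MSE}\to s_*$.

By a), the three relative errors in the statement are $1+o(1)$ times

$$-\varepsilon s_{\rm MSE},\qquad \varepsilon(s_{\rm BA}-s_{\rm MSE}),\qquad -\varepsilon s_{\rm BA},$$

respectively. Substituting (11), $s_{\rm MSE}\to s_*$, $\varepsilon=c_0n^{-1/p}$ and $w'(1)=-2a^{-2}\{(2r+1)q+4\nu a\gamma\delta_{r0}\}$ gives the stated rates and constants. ∎
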